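\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ind}{\mathrm{ind}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The storage cost of unknown dependence in high-dimensional, online changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the response delay in high-dimensional, online changepoint detection depends on storage when the dependence structure of the noise is unknown. The noise is a $p$-variate stationary Gaussian process with covariance spectrum in $[1,\kappa]$, where $\kappa\geq2$, and the mean may change by a vector of Mahalanobis norm at least $\beta$. A procedure may train on a change-free stream of any length, but can retain only $m$ bits. For large $p$, patience $\gamma$ between $\max(p,\kappa,p^2/\beta^4)$ and $\exp(p^{1/3})$, and $m\geq p\log^4\gamma$, we prove that the minimax average-case delay is, up to universal constants,
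\[
1+\frac{\sqrt{p\log\gamma}}{\beta^2}\,\min\biggl\{\kappa,\ 1\vee\sqrt{\frac{p^2\log\kappa}{m}}\biggr\}.
\]
The lower bound applies to all algorithms, and the upper bound is attained by learning a random part of the whitening transformation from the stream. When $\kappa\geq p$, we also find the delay, up to powers of $\log\gamma$, for changes carried by $s$ standardised residuals; it has two elbows in $s$, which move with $m$. For temporally independent noise the same rates hold when $\beta\geq1$, whereas nearly linear storage is enough for sufficiently small changes.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

The sensors in a large array seldom fluctuate independently. Geophones share ambient ground motion, and the components of a network share its load. Such dependence can help in detecting a change, since a shift that is invisible in the raw series may stand out once the common disturbances have been removed. To remove them, however, a monitoring device must remember something about their structure, and a covariance matrix is a much larger object than an observation.

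\citet{CWS2022} made storage central to high-dimensional changepoint detection by requiring an \emph{online} algorithm to work with resources that do not grow with the length of the stream. For $\N_p(0,I_p)$ noise, their \texttt{ocd} methodology detects a small change in mean of Euclidean norm $\beta$ and effective sparsity $s$ with average delay of order $(s\wedge\sqrt p)/\beta^2$, up to logarithmic factors. It stores $O(p^2\log p)$ numbers, and \citet{Moen2025} has since obtained near-optimal delays with storage linear in $p$ and logarithmic in time. For noise with unknown spatial or temporal dependence, \citet[Section~3.4]{CWS2022} suggest pre-whitening with the help of a training sample. This brings back a $p\times p$ matrix. In this work we ask whether that cost is intrinsic, and what can be achieved by a device that cannot afford it.

To fix ideas, suppose that
\[
X_t=\xi_t+\theta\,\mathbf 1_{\{t>z\}},\qquad t\in\mathbb Z,
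\]
where $z\in\{0,1,2,\ldots\}$ and $\theta\in\R^p$ are unknown, and $(\xi_t)$ is a centred, stationary Gaussian process in $\R^p$ with unknown law $P$. Let $\mathcal P(\kappa)$ be the class of such laws for which the covariance matrix of $(\xi_1,\ldots,\xi_n)\in\R^{np}$ has all its eigenvalues in $[1,\kappa]$, for every $n$. No sparsity, banding or mixing rate is assumed. Writing $\Sigma_n:=\mathrm{Cov}(n^{-1/2}\sum_{t=1}^n\xi_t)$, we measure the change by
\[
\|\theta\|_P^2:=\inf_{n\geq1}\theta^\top\Sigma_n^{-1}\theta .
\]
For temporally independent noise, this is the usual squared Mahalanobis norm.

An \emph{$m$-bit procedure} chooses a training length $n_{\mathrm{tr}}$, and reads $X_t$ for $t>-n_{\mathrm{tr}}$, starting from a fixed state. After each observation it retains only a state in $\{0,1\}^m$. This state may be any measurable function of the time, the previous state, the new observation and fresh randomness. The procedure declares a change at the first time $N\geq1$ at which its state lies in a designated set. We say that it has \emph{patience} $\gamma$ if $\P(N\leq\gamma)\leq1/4$ whenever $\theta=0$ and $P\in\mathcal P(\kappa)$. This implies an average run length of at least $3\gamma/4$, and it is a form of false alarm control that \citet{CWS2022} also establish. We use their average-case response delay, and study the minimax value
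\begin{equation}
\label{Eq:Minimax}
D(m):=\inf_N\ \sup_{P\in\mathcal P(\kappa)}\ \sup_{\|\theta\|_P\geq\beta}\ \sup_{z\geq0}\ \E_{P,z,\theta}\{(N-z)\vee0\},
\end{equation}
where the infimum is over $m$-bit procedures with patience $\gamma$. Probabilities and expectations include the training data and the randomisation.

Our main contribution is to find $D(m)$ up to universal constants, for large $p$, $\kappa\geq2$, $\max(p,\kappa,p^2/\beta^4)\leq\gamma\leq\exp(p^{1/3})$ and $m\geq p\log^4\gamma$. With unlimited storage the delay is of order $1+\sqrt{p\log\gamma}/\beta^2$, so unknown dependence does not by itself destroy the $\sqrt p$ rate. With $m$ bits, the second term is inflated by the factor $\min\{\kappa,1\vee(p^2m^{-1}\log\kappa)^{1/2}\}$ (Theorem~\ref{Thm:Dense}). Thus $p^2\log\kappa$ is the exact order of the storage needed to exploit ill-conditioned noise fully, however long the training period and however much computation is allowed.

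The effect on sparse changes is greater still. Under the same conditions and with $\kappa\geq p$, Theorem~\ref{Thm:Sparse} shows that $s\wedge\sqrt p$ must be replaced with
\[
\Bigl(s+\frac{p^2}{m}\Bigr)\wedge\Bigl(\sqrt p+\frac{p^{3/2}}{\sqrt m}\Bigr),
\]
up to powers of $\log\gamma$; here sparsity is measured through the standardised residuals of the coordinates. For a change in one sensor, the delay is polylogarithmic in $p$ and $\gamma$ with nearly quadratic storage and $\beta=1$, but nearly linear in $p$ with nearly linear storage. With one more factor of $\log\gamma$ in storage, a single procedure adapts to $\beta$ and $s$ (Theorem~\ref{Thm:Adaptive}). When the noise is known to be temporally independent, all of these rates persist for $\beta\geq1$, but not for sufficiently small $\beta$ (Theorem~\ref{Thm:Ind}).

The lower bounds come from an information inequality (Proposition~\ref{Prop:Key}). Roughly, it says that $m$ bits about the loadings of a Gaussian factor model reveal only $O\{m/(p\log\kappa)\}$ dimensions of the idiosyncratic noise in a new observation. The factor $p$ comes from a chain rule argument of a kind familiar in streaming complexity \citep{BJKS2004}. The factor $\log\kappa$ comes from comparing two observations that share a factor, which shows that information at a fine resolution has to be paid for at every coarser resolution.

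Among earlier results, the closest that we know is due to \citet{ACKQWZ2016}. They show that a sketch from which $x^\top Ax$ can be evaluated to relative error $\epsilon$, for a positive semi-definite $p\times p$ matrix $A$ and any one query $x$, needs $p/\epsilon^2$ bits, and that random projection achieves this up to a logarithmic factor. That result suggests our dependence on $m$ in the dense case, but does not imply it. A detector need not evaluate a quadratic form, its input is drawn from the noise law rather than chosen adversarially, and it continues to learn after the change. Random projections have been used for mean testing by \citet{LJW2011} and for changepoint detection by \citet{CTWX2019}. High-dimensional monitoring with temporal dependence is studied by \citet{GSHD2022}, and with an unknown post-change covariance by \citet{MSRH2025}, in both cases without storage lower bounds. Recent memory lower bounds for testing \citep{GHPS2026,PGVSV2026} concern a known null distribution, so that memory serves to accumulate evidence. In our problem it is needed to describe the null. Logarithmic costs of precision appear in different streaming problems in \citet{BGW2020} and \citet{WWD2026}.

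Section~\ref{Sec:Method} describes the procedure and Section~\ref{Sec:Theory} states the main results. They are proved in Section~\ref{Sec:Proofs}, with auxiliary lemmas collected in Section~\ref{Sec:Aux}.

\subsection{Notation}
Throughout, $L:=\log\gamma$, $[n]:=\{1,\ldots,n\}$ and $\log_+x:=0\vee\log x$. Superscripts index coordinates, and $e_1,\ldots,e_p$ is the standard basis. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\F$. A standard Gaussian matrix has independent $\N(0,1)$ entries, and $\Phi$ is the standard normal distribution function. Mutual information $I(\cdot\,;\cdot)$ and Kullback--Leibler divergence $\KL$ are in nats. Positive universal constants $c$ and $C$ may change between occurrences, and $a\asymp b$ means $cb\leq a\leq Cb$.

\section{An online changepoint procedure}
\label{Sec:Method}

\subsection{Whitening without a covariance matrix}
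\label{SubSec:Apply}
Fix a block length $n$, and write $\Sigma:=\Sigma_n$ and $\Omega:=\Sigma^{-1}$. We split the stream into consecutive blocks of $n$ observations, and reduce each block to its sum divided by $\sqrt n$, denoted by $S$. Then $S\sim\N_p(0,\Sigma)$ before the change and $S\sim\N_p(\sqrt n\theta,\Sigma)$ after it.

Although we cannot store $\Sigma$, we can apply it to a stored vector $x$ during training. Given a batch of $B$ blocks, the product $\hat\Sigma x:=B^{-1}\sum_{b=1}^BS_b\langle S_b,x\rangle$ can be accumulated in one vector. For $\alpha\in\{1/2,1\}$, we have the binomial series
\[
\Sigma^{-\alpha}=\kappa^{-\alpha}\sum_{i\geq0}c_i\Bigl(I_p-\frac\Sigma\kappa\Bigr)^i,\qquad c_i:=\prod_{l=1}^i\frac{l-1+\alpha}{l}\in(0,1].
\]
We therefore set $x_0:=x$ and $x_{i+1}:=x_i-\hat\Sigma_ix_i/\kappa$, with a new batch for each $i$, and define
\[
\mathtt{Apply}(-\alpha,x):=\kappa^{-\alpha}\sum_{i<i_0}c_ix_i,\qquad \mathtt{Apply}(1,x):=\hat\Sigma x,
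\]
where $i_0:=\lceil12\kappa\log(p\kappa)\rceil$ and $B:=\lceil(p\kappa)^{32}\rceil$. We have made no attempt to optimise these values. The routine holds a bounded number of vectors, and by Lemma~\ref{Lemma:Apply} its error is at most $\epsilon_0\|x\|$ with high probability, where $\epsilon_0:=(p\kappa)^{-10}$.

\subsection{Three monitoring rules}
\label{SubSec:Rules}
The \emph{dense rule}, given in Algorithm~\ref{Alg:Dense}, learns $K\leq p$ random directions of the whitened data and monitors their sum of squares. Its rounding step is randomised, which allows a mesh of order $\kappa^{-1/2}$ however large $p$ may be. The universal constants $c_0$ and $C_1$ are fixed in the proof of Proposition~\ref{Prop:Rules}.

\begin{algorithm}[htbp]
\KwIn{block length $n$ and number of directions $K$; set $\Delta:=c_0/\sqrt\kappa$ and $\Lambda:=C_1p$}
\For{$i\in[K]$, during training,}{
draw $\sigma_i$ uniformly from $\{-1,1\}^p$ and $U_i$ uniformly from $[0,1]^p$\\
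store $w_i\leftarrow\Delta\lfloor\mathtt{Apply}(-1/2,\sigma_i)/\Delta+U_i\rfloor$, rounding each entry down
}
store $\hat\mu\leftarrow\sum_{i=1}^K\langle w_i,\mathtt{Apply}(1,w_i)\rangle$ and write $W:=(w_1,\ldots,w_K)$\\
\Repeat{$\|W^\top S\|^2-\hat\mu\geq7\Lambda\sqrt{KL}$}{form $S$ from the next block, starting at time $1$}
\caption{The dense rule}
\label{Alg:Dense}
\end{algorithm}

The \emph{plain rule} does not whiten. It is Algorithm~\ref{Alg:Dense} with $W=I_p$, which need not be stored, $K=p$ and $\Lambda=\kappa$.

The \emph{sparse rule} monitors signed sums of the standardised residuals $(\Omega S)^j/\sqrt{\Omega^{jj}}$, in the spirit of \citet{HallJin2010} and of the count sketch of \citet{CCF2002}. For every $\pi\in\{2^{-i}:0\leq i\leq2\log_2p\}$, it draws $K$ independent vectors $\sigma$, whose entries are independent and equal $1$, $-1$ and $0$ with probabilities $\pi/2$, $\pi/2$ and $1-\pi$. For each non-zero $\sigma$, it uses $\mathtt{Apply}$ to compute and store an approximation $\hat w$ to
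\begin{equation}
\label{Eq:w}
w:=\frac{\Omega x}{\sqrt{x^\top\Omega x}},\qquad\text{where } x^j:=\frac{\sigma^j}{\sqrt{\Omega^{jj}}}.
\end{equation}
It declares a change when $\|S\|>p\kappa$, or when $|\hat w^\top S|\geq3\sqrt L+1$ for one of these vectors.

Our procedure runs these rules in parallel and stops when any of them does. It has two further triggers. It stops if $\|X_t\|>\gamma^2$ for some $t\geq1$, which guards against overflow. It also stops with probability $1/(8\gamma)$ at each time $t\geq1$, independently of everything else, which bounds the delay in the rare event that training fails.

\section{Theoretical analysis}
\label{Sec:Theory}
We assume from now on that $\gamma$ and $m$ are integers and that, for a sufficiently large universal constant $p_0$,
\begin{equation}
\label{Eq:A}
p\geq p_0,\qquad\kappa\geq2,\qquad\max\Bigl(p,\kappa,\frac{p^2}{\beta^4}\Bigr)\leq\gamma\leq\exp(p^{1/3}),\qquad m\geq pL^4.
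\end{equation}
The lower bound on $\gamma$ ensures that false alarms are much rarer than detections. The condition on $m$ asks for slightly more room than one observation occupies. Define
\[
k=k(m):=\frac{m}{p\log\kappa}\wedge p,
\]
and note that $k\geq L^3$. This quantity turns out to be the number of whitened directions that $m$ bits can buy.

\subsection{Dense case}
\label{SubSec:Dense}
\begin{thm}
\label{Thm:Dense}
Under~\eqref{Eq:A},
\[
D(m)\asymp\mathcal R(m):=1+\frac{\sqrt{pL}}{\beta^2}\min\Bigl(\kappa,\sqrt{\frac pk}\Bigr).
\]
The upper bound is attained by the procedure of Section~\ref{Sec:Method}, with training length at most $(p\kappa)^C(1+\beta^{-2})$.
\end{thm}

There are three regimes. Below $p^2\kappa^{-2}\log\kappa$ bits, no procedure improves on the plain rule by more than a constant factor. Between this level and $p^2\log\kappa$ bits, the delay is of order $1+p^{3/2}(L\log\kappa/m)^{1/2}/\beta^2$. Beyond $p^2\log\kappa$ bits, further storage affects only the constant. In particular, suppose that $\beta^2\leq\sqrt{pL}$. Then, under~\eqref{Eq:A}, coming within a factor $M\leq c\kappa$ of the delay for unlimited storage requires $m\geq cp^2(\log\kappa)/M^2$.

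\subsection{Sparse case}
\label{SubSec:Sparse}
Let $\nu_n^j:=(\Sigma_n^{-1}\theta)^j/\{(\Sigma_n^{-1})^{jj}\}^{1/2}$. This is the shift that $\theta$ causes in the standardised residual from regressing coordinate $j$ on the others. For $s\in[p]$, define
\[
\|\theta\|_{P,s}^2:=\|\theta\|_P^2\wedge\inf_{n\geq1}\max_{\mathcal S\subseteq[p]:|\mathcal S|\leq s}\sum_{j\in\mathcal S}(\nu_n^j)^2,
\]
and let $D_s(m)$ be as in~\eqref{Eq:Minimax}, with $\|\theta\|_{P,s}$ in place of $\|\theta\|_P$. If $\theta$ has at most $s$ non-zero coordinates, then $\|\theta\|_{P,s}=\|\theta\|_P$ when $s=1$, and also when the matrices $\Sigma_n$ are diagonal. For other $s$-sparse vectors, cancellation between correlated coordinates can make $\|\theta\|_{P,s}$ the smaller of the two.

\begin{thm}
\label{Thm:Sparse}
Assume~\eqref{Eq:A} and that $\kappa\geq p$. For $s\in[p]$, let
\[
\mathcal R_s(m):=1+\frac1{\beta^2}\min\Bigl(s+\frac{p^2}m,\ \sqrt p+\frac{p^{3/2}}{\sqrt m}\Bigr).
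\]
Then $c\,\mathcal R_s(m)\leq D_s(m)\leq CL^5\,\mathcal R_s(m)$. The lower bound remains true when $\theta$ is also required to have at most $s$ non-zero coordinates. The upper bound does not need $\kappa\geq p$.
\end{thm}

For $m\leq p^2$, the rate is flat in $s$ up to $s=p^2/m$, then grows linearly, and is flat again from $s=p^{3/2}/\sqrt m$ onwards. The elbow at $\sqrt p$ found by \citet{LGS2021} and \citet{CWS2022} is the case $m=p^2$. As $m$ falls towards $p$, the two elbows approach each other and sparsity ceases to help.

\subsection{Adaptive procedure}
\label{SubSec:Adaptive}
The sparse rule does not use $s$, and $\beta$ enters the rules only through the block length. Running them on a dyadic grid of block lengths gives the following result.

\begin{thm}
\label{Thm:Adaptive}
Assume~\eqref{Eq:A} and that $m\geq pL^5$. There is an $m$-bit procedure with patience $\gamma$, not depending on $\beta$ or $s$, with the following property. For all $P\in\mathcal P(\kappa)$, $z\geq0$, $s\in[p]$ and $\beta\geq(p^2/\gamma)^{1/4}$, its response delay is at most $C\mathcal R(m/L)$ if $\|\theta\|_P\geq\beta$, and at most $CL^5\mathcal R_s(m/L)$ if $\|\theta\|_{P,s}\geq\beta$.
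\end{thm}

\subsection{Temporally independent noise}
\label{SubSec:Ind}
Let $D^\ind(m)$ and $D^\ind_s(m)$ be the minimax delays when both patience and delay are assessed only over those $P\in\mathcal P(\kappa)$ under which the $\xi_t$ are independent. The upper bounds above still apply.

\begin{thm}
\label{Thm:Ind}
Assume~\eqref{Eq:A}.

(a) We have $D^\ind(m)\geq c\{\mathcal R(m)\wedge p\}$. If $\kappa\geq p$, then also $D_s^\ind(m)\geq c\{\mathcal R_s(m)\wedge p\}$. In particular, when $\beta\geq1$, the bounds of Theorems~\ref{Thm:Dense} and~\ref{Thm:Sparse} hold for $D^\ind$ and $D_s^\ind$.

(b) There is a procedure with $CpL$ bits and no training that has patience $\gamma$ for independent noise and response delay at most $C\sqrt{pL}/\beta^2+(p\kappa)^C$ whenever $\|\theta\|_P\geq\beta$.
\end{thm}

Part~(a) shows that spatial dependence alone accounts for the storage cost whenever the delay is at most of order $p$. Part~(b) shows that some such restriction is necessary. If a long delay is unavoidable anyway, then there is time to whiten each block sum using the observations that follow it. Slowly varying disturbances rule out this strategy, which is why Theorem~\ref{Thm:Dense} needs no upper bound on the delay. We do not determine $D^\ind(m)$ when $\mathcal R(m)$ exceeds $p$ and $\sqrt{pL}/\beta^2$ is below $(p\kappa)^C$.

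\section{Proofs of main results}
\label{Sec:Proofs}
Under~\eqref{Eq:A}, we may take $p$ and $L\geq\log p$ to exceed any given universal constant, and we do so without further comment.

\subsection{Proofs of the upper bounds}

We first deal with finite precision. Block lengths will be at most $\gamma^2$, so the training period has length at most $\gamma^C$. A pre-change observation has norm above $\gamma^2$ with probability at most $e^{-\gamma}$, and after training such an observation stops the procedure. There are at most $\gamma^3$ calls to $\mathtt{Apply}$ for each rule, so by Lemma~\ref{Lemma:Apply} they are all accurate outside an event of probability $\gamma^{-2}$. Outside these events, every stored number is bounded by a power of $\gamma$ and is produced by at most $\gamma^C$ updates, and the recursion in $\mathtt{Apply}$ is non-expansive. Storing each number with $CL$ bits therefore makes all rounding errors smaller than any prescribed negative power of $\gamma$, and we absorb them into the tolerances below. A register that overflows is set to zero. The working space, including counters, is thus $CpL$ bits.

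\begin{prop}
\label{Prop:Rules}
Assume~\eqref{Eq:A}. Let $n\in[\gamma^2]$ and $C_0L\leq K\leq p$, for a large enough universal constant $C_0$. For each rule in the table below and each $P\in\mathcal P(\kappa)$, the probability of a declaration by time $\gamma$ when $\theta=0$ is at most $\delta$. If the stated condition holds, then for every $z$ the probability of no declaration by time $z+2n$ is at most $\delta$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Rule & Bits & Condition & $\delta$\\ \hline
plain & $CpL$ & $n\|\theta\|_P^2\geq C\kappa\sqrt{pL}$ & $C/\gamma$\\
dense & $C(pL+Kp\log\kappa)$ & $n\|\theta\|_P^2\geq Cp\sqrt{L/K}$ & $C/(p\vee\kappa)$\\
sparse & $CKpL^2$ & $n\|\theta\|_{P,s}^2\geq CL^2(s+pL/K)$ & $C/\gamma$
\end{tabular}
\end{center}
\end{prop}

\begin{proof}
At most $\gamma$ blocks end by time $\gamma$, and some block lies entirely in $(z,z+2n]$. We use only union bounds over blocks and training events, so no independence between them is needed.

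\emph{Plain rule.} When $\mathtt{Apply}$ is accurate, $|\hat\mu-\tr\Sigma|\leq1$. Since $\|\Sigma\|_\op\leq\kappa$ and $\|\theta\|\geq\|\theta\|_P$, both claims follow from Lemma~\ref{Lemma:Quad}.

\emph{Dense rule.} Each $w_i/\Delta$ is an integer vector of norm at most $C\sqrt{p\kappa}$. By a volume comparison there are at most $(C\kappa)^{p/2}$ such vectors, which gives the storage bound.

Let $W_\circ$ be defined like $W$, with the same $\sigma_i$ and $U_i$, but with $\Sigma^{-1/2}\sigma_i$ in place of its approximation. Then $W_\circ$ is independent of the data. Two numbers at distance $a$ have different randomised roundings with probability at most $a/\Delta$. Hence $W=W_\circ$ outside an event of probability at most $\gamma^{-2}+pK\epsilon_0\sqrt p/\Delta\leq C/(p\vee\kappa)$.

Write $W_\circ=\Sigma^{-1/2}\Xi+E$, where $\Xi:=(\sigma_1,\ldots,\sigma_K)$. Given $\Xi$, the entries of $E$ are independent, centred and bounded by $\Delta$. We apply the operator norm bound for matrices with independent sub-Gaussian entries, and Bernstein's inequality for sums of squares of independent sub-Gaussian variables \citep[Theorems~4.4.5 and~2.8.1]{Vershynin2018}. With probability at least $1-Ce^{-cK}\geq1-C\gamma^{-2}$, they give
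\begin{gather*}
\|\Xi\|_\op\leq C\sqrt p,\qquad\|E\|_\op\leq C\Delta\sqrt p,\\
\|\Xi^\top\Sigma^{-1/2}\theta\|\geq\tfrac12\sqrt K\|\Sigma^{-1/2}\theta\|,\qquad
\|E^\top\theta\|\leq C\Delta\sqrt K\|\theta\|\leq Cc_0\sqrt K\|\Sigma^{-1/2}\theta\|.
\end{gather*}
For small $c_0$ and large $C_1$, it follows that $\|W_\circ^\top\Sigma W_\circ\|_\op\leq C_1p$ and $\|W_\circ^\top\theta\|^2\geq K\|\theta\|_P^2/16$. Also $|\hat\mu-\tr(W^\top\Sigma W)|\leq\epsilon_0\|W\|_\F^2\leq1$. Now apply Lemma~\ref{Lemma:Quad} conditionally on $W_\circ$.

\emph{Sparse rule.} There are at most $CKL\leq\gamma^2$ stored vectors, each of $CpL$ bits. We have $\Omega^{jj}\in[1/\kappa,1]$ and $x^\top\Omega x\geq\|x\|^2/\kappa$, so accuracy of $\mathtt{Apply}$ gives $\|\hat w-w\|\leq C\kappa^{5/2}\epsilon_0\leq1/(p\kappa)$. Thus $|\hat w^\top S-w^\top S|\leq1$ unless $\|S\|>p\kappa$. The vectors $w$ in~\eqref{Eq:w} are independent of the data and satisfy $w^\top\Sigma w=1$. Under the null, the probability that some block has $\|S\|>p\kappa$ or some $|w^\top S|\geq3\sqrt L$ is therefore at most $\gamma e^{-p}+2\gamma^{3-9/2}\leq C/\gamma$.

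For the alternative, write $\nu:=\nu_n$. Since $\sum_{i\leq s}1/i\leq\log(ep)$, there is a set $\mathcal S$ of some size $s'\in[s]$ on which $(\nu^j)^2\geq\|\theta\|_{P,s}^2/\{s'\log(ep)\}$. Take $C_0\geq64$, and choose $\pi$ in the grid with $16L/K\leq s'\pi\leq32L/K\leq1/2$. We have $w^\top\theta=\sigma^\top\nu/\sqrt{\sigma^\top\Gamma\sigma}$, where $\Gamma$ is $\Omega$ rescaled to have unit diagonal.

For $j\in\mathcal S$, the event that $j$ is the only index in $\mathcal S$ with $\sigma^j\neq0$ has probability at least $\pi/2$. Given this event, $|\sigma^\top\nu|\geq|\nu^j|$ with probability at least $1/2$, by symmetry of $\sigma^j$. Also $\sigma^\top\Gamma\sigma\leq4(1+p\pi)$ with conditional probability at least $3/4$, by Markov's inequality. Hence each of the $K$ draws satisfies
\[
(w^\top\theta)^2\geq\frac{\|\theta\|_{P,s}^2}{4(s+32pL/K)\log(ep)}
\]
with probability at least $s'\pi/8\geq2L/K$, and one of them does so with probability at least $1-\gamma^{-2}$. For that draw, the condition in the table gives $\sqrt n|w^\top\theta|\geq6\sqrt L$. A post-change block then has $|w^\top S|\geq4\sqrt L\geq3\sqrt L+2$ with probability at least $1-\gamma^{-2}$.
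\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{Thm:Dense} and~\ref{Thm:Sparse}, and of Theorem~\ref{Thm:Adaptive}]
Run the plain, dense and sparse rules with block lengths
\[
n_1:=\Bigl\lceil\frac{C\kappa\sqrt{pL}}{\beta^2}\Bigr\rceil,\qquad n_2:=\Bigl\lceil\frac{Cp\sqrt{L/k}}{\beta^2}\Bigr\rceil,\qquad n_3:=\Bigl\lceil\frac{CL^5(s+p^2/m)}{\beta^2}\Bigr\rceil
\]
respectively, omitting the sparse rule for Theorem~\ref{Thm:Dense}. Take $K=\lfloor ck\rfloor$ in the dense rule and $K=\lfloor c\{p\wedge m/(pL^2)\}\rfloor$ in the sparse rule. By~\eqref{Eq:A}, the block lengths are at most $\gamma^2/2$ and both values of $K$ exceed $C_0L$. For small $c$ the total storage is at most $m$. The probability of a false alarm by time $\gamma$ is at most $1/8+C/p\leq1/4$. The training length is at most $(p\kappa)^C\max_in_i$.

Let $E_i$ be the event that rule $i$ has not declared by time $z+2n_i$. Let $T_*$ be the waiting time after $z$ for the random trigger, which is independent of these events and has mean $8\gamma$. Then $(N-z)\vee0$ is bounded by each of
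\[
2n_1+T_*\mathbf 1_{E_1},\qquad2n_2+2n_1\mathbf 1_{E_2}+T_*\mathbf 1_{E_1},\qquad2n_3+T_*\mathbf 1_{E_3}.
\]
By Proposition~\ref{Prop:Rules}, if $\|\theta\|_P\geq\beta$, then the first two have expectations at most $2n_1+C$ and $2n_2+Cn_1/\kappa+C\leq Cn_2$. This gives the bound $C\mathcal R(m)$. If $\|\theta\|_{P,s}\geq\beta$, then the third has expectation at most $2n_3+C$. Since $p\sqrt{L/k}\leq L(\sqrt p+p^{3/2}/\sqrt m)$, we obtain the bound $CL^5\mathcal R_s(m)$.

For Theorem~\ref{Thm:Adaptive}, run all three rules for each of the at most $CL$ powers of two in $[\gamma^2]$, choosing $K$ as above with $m/L$ in place of $m$. The false alarm probability is at most $1/8+CL/p\leq1/4$. The delay bounds follow on rounding $n_1,n_2,n_3$ up to powers of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Ind}(b)]
Work in cycles. In each cycle, form $S$ from $n:=\lceil40\sqrt{pL}/\beta^2\rceil$ observations. Then compute $y:=\mathtt{Apply}(-1,S)$, using the differences $(X_{t+1}-X_t)/\sqrt2$ of subsequent disjoint pairs as the blocks. Declare if $\|S\|>p\kappa$ or $S^\top y-p\geq7\sqrt{pL}$, and keep the two further triggers of Section~\ref{SubSec:Rules}.

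In a cycle that lies entirely before or entirely after the change, the differences are independent $\N_p(0,\Sigma)$ vectors. By Lemma~\ref{Lemma:Apply}, with probability at least $1-e^{-p}$ we then have either $\|S\|>p\kappa$ or $|S^\top y-S^\top\Omega S|\leq1$. Lemma~\ref{Lemma:Quad} with $W=\Sigma^{-1/2}$ and $\Lambda=1$ shows that the cycle errs with probability at most $C\gamma^{-2}$. The patience bound follows, and the delay is at most two cycle lengths plus $C$.
\end{proof}

\subsection{Proofs of the lower bounds}

The argument has three steps. We reduce changepoint detection to a test based on one observation and limited side information, bound the value of that side information, and then treat dense and sparse alternatives in turn.

Set $d:=\lfloor p/4\rfloor$ and $\lambda^2:=\kappa/(8p)$. Call a distribution $\Pi$ on $\R^p$ \emph{detectable} if there exist a $p\times d$ standard Gaussian matrix $G$, a random vector $V$ with $I(G;V)\leq m$ and a measurable, $[0,1]$-valued function $\varphi$ such that
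\begin{equation}
\label{Eq:Detectable}
\E\varphi\bigl(V,\lambda Gg+Z/\sqrt2\bigr)\leq2\gamma^{-1/2},\qquad\E\varphi\bigl(V,\lambda Gg+Z/\sqrt2+h\bigr)\geq1/2.
\end{equation}
Here $g\sim\N_d(0,I_d)$, $Z\sim\N_p(0,I_p)$ and $h\sim\Pi$ are independent of each other and of $(G,V)$.

\begin{prop}
\label{Prop:Reduction}
Assume~\eqref{Eq:A}. Suppose that $\Pi$ is not detectable, that $\E\|h\|^2=\rho\leq10^{-5}p/L$ and that $\P(\|h\|^2\geq\rho/2)\geq0.99$. Then
\[
D(m)\geq c\Bigl(1+\frac\rho{\beta^2}\Bigr),\qquad D^\ind(m)\geq c\Bigl\{\Bigl(1+\frac\rho{\beta^2}\Bigr)\wedge p\Bigr\}.
\]
If $h$ always has at most $s$ non-zero coordinates, then the same bounds hold for $D_s(m)$ and $D_s^\ind(m)$, with the supremum restricted to such $\theta$.
\end{prop}

\begin{proof}
Every delay is at least $1$, as we see by taking $z=0$. Fix an integer $1\leq n\leq\rho/(32\beta^2)$, and note that $n\leq\sqrt\gamma$. Suppose that an $m$-bit procedure has patience $\gamma$ and delay at most $n/8$. It suffices to deduce that $\Pi$ is detectable, using only independent noise when $n\leq p/5$.

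\emph{Step 1: a prior.} Let $(a_0,\ldots,a_\ell)$ be the probability vector from Lemma~\ref{Lemma:Filter}, which has $\ell=0$ when $n\leq p/5$. Let $\tilde G$ be a $p\times2d$ standard Gaussian matrix, let $\eta_t\sim\N_{2d}(0,I_{2d})$ and $\varepsilon_t\sim\N_p(0,I_p)$, and let $h\sim\Pi$, all independent. Set
\[
\xi_t:=\lambda\tilde G\sum_{i=0}^\ell a_i\eta_{t-i}+\varepsilon_t,\qquad\theta:=h/\sqrt n,
\]
and let $P$ be the law of $(\xi_t)$ given $\tilde G$. With probability at least $0.99$ we have $\|\tilde G\|_\op\leq2\sqrt p$. Since convolution with $a$ is a contraction and $1+4p\lambda^2\leq\kappa$, we then have $P\in\mathcal P(\kappa)$.

The kernel of $\tilde G^\top$ is a uniformly random subspace of dimension at least $p/2$. So, with probability at least $0.99$, the projection of $\theta$ onto it has squared norm at least $\|\theta\|^2/4$. Every $\Sigma_{n'}$ acts as the identity on this subspace, so $\theta^\top\Sigma_{n'}^{-1}\theta\geq\|\theta\|^2/4$ for all $n'$. Moreover, if $\mathcal S$ is the support of $\theta$, then $(\Sigma_{n'}^{-1})^{jj}\leq1$ and Cauchy--Schwarz give
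\[
\theta^\top\Sigma_{n'}^{-1}\theta\leq\|\theta\|\Bigl\{\sum_{j\in\mathcal S}(\nu_{n'}^j)^2\Bigr\}^{1/2}.
\]
Finally, $\|\theta\|\geq4\beta$ with probability at least $0.99$. Hence, with probability at least $0.97$, we have $P\in\mathcal P(\kappa)$ and $\|\theta\|_P\geq\beta$, and also $\|\theta\|_{P,s}\geq\beta$ in the sparse case.

\emph{Step 2: a window.} From now on, probabilities are averaged over this prior. As in \citet{Lai1998}, we split $(0,\gamma]$ into at least $\sqrt\gamma/2$ windows of length $n$. For one of them, say $(z,z+n]$, the probability that $N$ falls in it under the null is at most $2\gamma^{-1/2}$. When the change occurs at this $z$, patience and Markov's inequality show that the same event has probability at least $0.99\cdot3/4-0.03-1/8>0.58$.

\emph{Step 3: isolating one observation.} Let $H$ have columns $\eta_{z+i}$ for $i=1-\ell,\ldots,n$, and let $A=A_1+A_2$ be the matrix in Lemma~\ref{Lemma:Filter}. The observations in the window form the matrix $\lambda\tilde GHA+\mathcal E+\theta\bm1^\top$, where $\mathcal E$ is standard Gaussian and $\bm1\in\R^n$ is the vector of ones.

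Let $\bm\omega$ be the unit vector with entries $n^{-1/2}$ for $i\geq1$ and zero otherwise. Put $\bar\eta:=H\bm\omega$ and $H_\perp:=H-\bar\eta\bm\omega^\top$. Then $\bar\eta$ is standard Gaussian, and is independent of $\tilde G$, $H_\perp$ and everything that happens up to time $z$, taken together. The vector $\bm r:=A^\top\bm\omega$ satisfies $\|\bm r\|\leq1$ and $\sqrt n\,\bm r^t=\sum_{i<t}a_i$. So $\bm\delta:=\bm1-\sqrt n\,\bm r$ has entries in $[0,1]$, at most $\ell$ of which are non-zero. We may write $\mathcal E=Z\bm r^\top/\sqrt2+\mathcal E'$, where $Z\sim\N_p(0,I_p)$, and $\mathcal E'$ is independent of $Z$ and has independent Gaussian rows with covariance $I_n-\bm r\bm r^\top/2\succeq I_n/2$.

Since $A_1$ has rank at most $d$, we can choose an orthogonal matrix $(O_0,O_1)$, measurably in $H_\perp$ and with two blocks of $d$ columns, such that $O_1^\top H_\perp A_1=0$. Put $(G_0,G):=\tilde G(O_0,O_1)$, $g_0:=O_0^\top\bar\eta$ and $g:=O_1^\top\bar\eta$. These four objects are standard Gaussian, and independent of each other and of $H_\perp$. The data in the window equal
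\begin{equation}
\label{Eq:Decomp}
\bigl(\lambda Gg+Z/\sqrt2+h\bigr)\bm r^\top+F+\theta\bm\delta^\top,
\end{equation}
where
\[
F:=\lambda G_0\bigl(g_0\bm r^\top+O_0^\top H_\perp A\bigr)+\lambda GO_1^\top H_\perp A_2+\mathcal E'.
\]
Let $V$ consist of $F$, the state at time $z$ and the indicator of $\{N>z\}$. Then $g$, $Z$ and $h$ are independent of each other and of $(G,V)$. We bound $I(G;F)$ by $I(G;F\mid H_\perp,G_0,g_0)$, and the latter by the expected divergence from the conditional law of $F$ with $G$ set to zero. This gives
\[
I(G;F)\leq\lambda^2\,\E\|GO_1^\top H_\perp A_2\|_\F^2\leq2\lambda^2pd\|A_2\|_\F^2\leq p/16.
\]
Hence $I(G;V)\leq(m+1)\log2+p/16\leq m$.

Let $\varphi(V,y)$ be zero if $N\leq z$. Otherwise, let it be the probability that the procedure, started from its state at time $z$ and given the data $y\bm r^\top+F$, declares within the window. The first inequality in~\eqref{Eq:Detectable} follows from Step~2. For the second, condition on everything except $\mathcal E$. Deleting $\theta\bm\delta^\top$ from~\eqref{Eq:Decomp} changes the conditional law by at most $\|\theta\|\|\bm\delta\|/2$ in total variation. The mean of this quantity is at most $\sqrt{\rho\ell/n}/2\leq\sqrt{150L\rho/p}/2<0.02$. Thus $\Pi$ is detectable.
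\end{proof}

The next result is the heart of the lower bound. In it, $\zeta$ is the part of the noise $Z$ that cannot be predicted from $Y$ alone, and $\mathcal J(r)$ measures how much of it the side information reveals.

\begin{prop}
\label{Prop:Key}
Let $G$ be a $p\times d$ standard Gaussian matrix, where $d\geq2$, and let $I(G;V)\leq m$. Let $v$ be uniform on the unit sphere in $\R^d$ and $Z\sim\N_p(0,I_p)$, independent of each other and of $(G,V)$. For $r>0$, put
\[
Y:=rGv+Z,\qquad\zeta:=Z-\frac Y{1+r^2}=\frac{r^2}{1+r^2}\Bigl(Z-\frac{Gv}r\Bigr),\qquad\mathcal J(r):=\E\bigl\|\E(\zeta\mid V,v,Y)\bigr\|^2.
\]
Then
\[
\mathcal J(r)\leq\frac{10m}{(d-1)(1+\log_+r)}\wedge p.
\]
\end{prop}

\begin{proof}
The vector $\zeta$ is $\N_p\bigl(0,r^2(1+r^2)^{-1}I_p\bigr)$ and independent of $(v,Y)$. In particular, $\mathcal J(r)\leq p$.

Let $O=(v_1,\ldots,v_d)$ be a uniformly random orthogonal matrix, independent of $(G,V)$, and define $I_i:=I(Gv_i;V,Gv_1,\ldots,Gv_{i-1}\mid O)$. The vectors $Gv_i$ are independent given $O$, so the chain rule gives $\sum_iI_i=I(G;V)\leq m$. Exchanging $v_i$ and $v_{i+1}$ shows that $I_i\leq I_{i+1}$. Hence $I_1\leq I_2\leq m/(d-1)$.

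A law with mean $\mu$ has divergence at least $\|\mu\|^2/(2\sigma^2)$ from $\N_p(0,\sigma^2I_p)$. Therefore
\begin{equation}
\label{Eq:OneScale}
\mathcal J(r)\leq2I(\zeta;V\mid v,Y)\leq2I(Gv;V\mid v)\leq2I_1.
\end{equation}

Now let $r>1$, and let $Z_1,Z_2$ be new independent $\N_p(0,I_p)$ vectors. For $b>0$, put $Y_b:=bGv_2+Z_2$ and
\[
\zeta_b:=Z_2-\frac{Y_b}{1+b^2}=\frac{b(bZ_2-Gv_2)}{1+b^2}=-b\bigl\{Gv_2-\E(Gv_2\mid Y_b)\bigr\}.
\]
With $\mathcal C:=(V,O,Gv_1)$, define
\[
\mathcal K(b):=\E\|\E(\zeta_b\mid\mathcal C,Y_b)\|^2=b^2\Bigl\{\E\|Gv_2-\E(Gv_2\mid Y_b)\|^2-\E\|Gv_2-\E(Gv_2\mid\mathcal C,Y_b)\|^2\Bigr\}.
\]
The identity of \citet{GSV2005} states that, for square-integrable $U$ independent of $Z_2$, the derivative of $I(U;bU+Z_2)$ in $b$ is $b\,\E\|U-\E(U\mid bU+Z_2)\|^2$. Applying it with and without conditioning on $\mathcal C$, we obtain
\begin{equation}
\label{Eq:AllScales}
\int_0^r\frac{\mathcal K(b)}b\,db=I(Gv_2;Y_r)-I(Gv_2;Y_r\mid\mathcal C)=I(\mathcal C;Y_r)\leq I(\mathcal C;Gv_2)=I_2.
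\end{equation}

We claim that $\mathcal K(b)\geq\mathcal J(r)/8$ for every $b\in[1,r]$. To see this, let $a:=\sqrt{2r^2-b^2}$, and realise $v$ and $Z$ as
\[
v:=\frac{av_1+bv_2}{\sqrt2\,r},\qquad Z:=\frac{Z_1+Z_2}{\sqrt2},\qquad\text{so that}\quad Y=\frac{aGv_1+Z_1+Y_b}{\sqrt2}.
\]
Then $\hat\zeta:=\E(\zeta\mid V,v,Y)$ is a function of $(\mathcal C,Y_b,Z_1)$, and $Z_1$ is independent of $(\mathcal C,Y_b,\zeta_b)$. By Cauchy--Schwarz,
\[
\E\langle\hat\zeta,\zeta_b\rangle=\E\bigl\langle\hat\zeta,\E(\zeta_b\mid\mathcal C,Y_b)\bigr\rangle\leq\sqrt{\mathcal J(r)\mathcal K(b)}.
\]
On the other hand, $\hat\zeta$ is a function of $(G,V,v,Z)$. We have $\E(Z_2\mid Z)=Z/\sqrt2$ and, by rotational symmetry, $\E(v_2\mid v)=bv/(\sqrt2r)$. Hence
\[
\E(\zeta_b\mid G,V,v,Z)=\frac{b^2}{\sqrt2(1+b^2)}\Bigl(Z-\frac{Gv}r\Bigr)=\frac{b^2}{\sqrt2(1+b^2)}\cdot\frac{1+r^2}{r^2}\,\zeta.
\]
It follows that $\E\langle\hat\zeta,\zeta_b\rangle\geq\mathcal J(r)/\sqrt8$, which proves the claim. By~\eqref{Eq:AllScales}, $\mathcal J(r)\log r\leq8I_2$, and adding~\eqref{Eq:OneScale} completes the proof.
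\end{proof}

In the two remaining proofs we suppose that~\eqref{Eq:Detectable} holds and derive a contradiction. Write $\lambda g=Rv$, where $R:=\lambda\|g\|$ is independent of the unit vector $v$. The event $\mathcal G:=\{R^2\geq\kappa/80\}$ contains $\{\|g\|^2\geq d/2\}$, so it has probability at least $0.99$. By Proposition~\ref{Prop:Key},
\begin{equation}
\label{Eq:Jk}
\mathcal J(r)\leq Ck\qquad\text{whenever }r^2\geq\kappa/100.
\end{equation}
We absorb half of the noise variance into the test by setting $u(V,y):=\E\{\varphi(V,y+Z'/2)\mid V\}$, where $Z'$ is an independent copy of $Z$. With $Y_0:=RGv+Z/2$, condition~\eqref{Eq:Detectable} becomes
\begin{equation}
\label{Eq:u}
\E u(V,Y_0)\leq2\gamma^{-1/2},\qquad\E u(V,Y_0+h)\geq1/2.
\end{equation}

\begin{proof}[Proof of the lower bounds for $D(m)$ and $D^\ind(m)$]
Let $\Pi:=\N_p(0,\tau I_p)$, where
\[
\tau:=c_*\min\bigl(\kappa\sqrt{L/p},\sqrt{L/k}\bigr)
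\]
and $c_*\leq10^{-5}$ is a small constant. Then $\rho=p\tau\leq c_*p/L$ and $1+\rho/\beta^2\asymp\mathcal R(m)$. By Proposition~\ref{Prop:Reduction}, it suffices to contradict~\eqref{Eq:u}.

Let $\chi$ be a smooth, non-decreasing function that equals $0$ below $-1-\sqrt L/2$, equals $1$ above $-1$, and satisfies $\chi'\leq4/\sqrt L$. Put $\psi:=\chi\circ\Phi^{-1}\circ u$. By Lemma~\ref{Lemma:Smooth}(a), $\|\nabla_y\psi\|\leq8/\sqrt L$. By~\eqref{Eq:u} and Markov's inequality,
\[
\E\psi(V,Y_0)\leq\frac{2\gamma^{-1/2}}{\Phi(-1-\sqrt L/2)}\leq\gamma^{-1/4},\qquad\E\psi(V,Y_0+h)\geq\frac12-\Phi(-1)\geq\frac13.
\]

We first show that the change is hard to tell from a slightly stronger common factor. For $t\in[0,\tau]$, define
\[
Y(t):=\sqrt{R^2+\tau-t}\,Gv+\sigma Z,\qquad\sigma:=\sqrt{1/4+t},\qquad r:=\sqrt{R^2+\tau-t}\,/\sigma.
\]
Then $(V,Y(\tau))$ has the same law as $(V,Y_0+h)$. In the notation of Proposition~\ref{Prop:Key}, we have $Y(t)=\sigma Y$ and
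\[
\frac{dY(t)}{dt}=\frac{Z-Gv/r}{2\sigma}=\frac{1+r^{-2}}{2\sigma}\,\zeta.
\]
Condition on $R$. On $\mathcal G$ we have $r^2\geq\kappa/100\geq1/50$, because $1/4\leq\sigma^2\leq5/4$. Since $\nabla_y\psi(V,Y(t))$ is a function of $(V,Y)$, we may replace $\zeta$ with $\E(\zeta\mid V,v,Y)$ when differentiating the expectation. Thus, by~\eqref{Eq:Jk},
\[
\Bigl|\frac d{dt}\E\{\psi(V,Y(t))\mid R\}\Bigr|\leq C\sqrt{\mathcal J(r)/L}\leq C\sqrt{k/L}\qquad\text{on }\mathcal G.
\]
Integrating over $t$ gives $\E\psi(V,Y(0))\geq1/3-0.01-Cc_*\geq1/4$ for small $c_*$.

Next, $Y(0)$ is obtained from $Y_0$ by replacing $\|g\|^2$ with $\|g\|^2+\tau/\lambda^2$. By Lemma~\ref{Lemma:Chi}, the divergence of the law of $(V,Y(0))$ from that of $(V,Y_0)$ is at most
\[
\frac{\tau^2}{4\lambda^4(d-4)}\leq\frac{Cp\tau^2}{\kappa^2}\leq Cc_*^2L.
\]
For laws $Q_0,Q_1$ and a $[0,1]$-valued function $\psi$, the data processing inequality gives $(\E_{Q_1}\psi)\log(1/\E_{Q_0}\psi)\leq\KL(Q_1\|Q_0)+\log2$. Hence $L/16\leq Cc_*^2L+\log2$, which is false for small $c_*$.
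\end{proof}

\begin{proof}[Proof of the lower bounds for $D_s(m)$ and $D_s^\ind(m)$]
Let
\[
\rho:=c_*\max\Bigl\{\frac pk,\ s\wedge\frac p{\sqrt k}\Bigr\},\qquad a:=\sqrt{\rho/s},\qquad h:=a\sum_{i=1}^s\sigma_ie_{j_i},
\]
where $c_*\leq10^{-5}$ is a small constant, the $\sigma_i$ are random signs and the $j_i$ are uniform on $[p]$, all independent. Then $h$ has at most $s$ non-zero coordinates, $\E(hh^\top)=(\rho/p)I_p$ and $\mathrm{Var}(\|h\|^2)\leq2\rho^2/p$. Moreover, $\rho\leq c_*p/L$ and $1+\rho/\beta^2\geq c\mathcal R_s(m)$. By Chebyshev's inequality and Proposition~\ref{Prop:Reduction}, it again suffices to contradict~\eqref{Eq:u}.

Let $f$ be the conditional density of $Y_0$ given $(V,g)$, and let $\mathcal I:=\int\|\nabla f\|^2/f$ be its Fisher information. We have $\nabla\log f(Y_0)=-2\E(Z\mid V,g,Y_0)$, and $2Y_0$ is the vector $Y$ of Proposition~\ref{Prop:Key} with $r=2R$. Since $\zeta$ and $Y$ are uncorrelated, \eqref{Eq:Jk} and $\kappa\geq p$ give
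\begin{equation}
\label{Eq:Fisher}
\E(\mathcal I\mid R)=4\Bigl\{\mathcal J(2R)+\frac p{1+4R^2}\Bigr\}\leq Ck\qquad\text{on }\mathcal G.
\end{equation}
Fix $(V,g)$, drop $V$ from the notation, and write $\mathcal D:=\E\{u(Y_0+h)-u(Y_0)\mid V,g\}$. We bound $\mathcal D$ in two ways.

First, the total variation distance between $f$ and its translate by $h$ is at most $\frac12\int|\langle h,\nabla f\rangle|\leq\frac12(\int\langle h,\nabla f\rangle^2/f)^{1/2}$. Averaging over $h$ yields
\begin{equation}
\label{Eq:First}
|\mathcal D|\leq\sqrt{\rho\,\mathcal I/p}.
\end{equation}

Second, suppose that $a\leq1/2$, and add the $s$ summands of $h$ one at a time. Let $f_i$ be the density after $i$ of them have been added. By convexity, its Fisher information is at most $\mathcal I$. Write $\nabla_jw(y):=w(y+ae_j)-w(y)$ for any function $w$. The next summand changes the expectation of $u$ by
\[
\frac1{2p}\sum_{j=1}^p\int f_i(y)\{u(y+ae_j)+u(y-ae_j)-2u(y)\}\,dy=-\frac1{2p}\sum_{j=1}^p\int(\nabla_jf_i)(\nabla_ju).
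\]
Factorise $\nabla_jf_i(y)=\nabla_j\sqrt{f_i}(y)\cdot\{\sqrt{f_i}(y+ae_j)+\sqrt{f_i}(y)\}$. We have $\sum_j\int(\nabla_j\sqrt{f_i})^2\leq a^2\mathcal I/4$. By Lemma~\ref{Lemma:Smooth}(b), applied with $a$ and $-a$,
\[
\sum_{j=1}^p\int\bigl\{\sqrt{f_i}(y+ae_j)+\sqrt{f_i}(y)\bigr\}^2\{\nabla_ju(y)\}^2\,dy\leq8a^2.
\]
By Cauchy--Schwarz, each summand changes the expectation by at most $a^2\sqrt{\mathcal I}/p$. Therefore
\begin{equation}
\label{Eq:Second}
|\mathcal D|\leq\rho\sqrt{\mathcal I}/p.
\end{equation}

If $\rho=c_*p/k$, we use~\eqref{Eq:First}. Otherwise $a^2\leq c_*$ and $\rho\leq c_*p/\sqrt k$, and we use~\eqref{Eq:Second}. In both cases, \eqref{Eq:Fisher} gives $\E\mathcal D\leq0.01+C\sqrt{c_*}$, which contradicts~\eqref{Eq:u} for small $c_*$.
\end{proof}

This completes the proofs of Theorems~\ref{Thm:Dense} and~\ref{Thm:Sparse}. It also proves Theorem~\ref{Thm:Ind}(a), because $\mathcal R(m)$ and $\mathcal R_s(m)$ are at most $p$ when $\beta\geq1$.

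\section{Auxiliary results}
\label{Sec:Aux}
We use the following standard bound \citep[Example~2.12]{BLM2013}. If $Z$ is a standard Gaussian vector, $Q$ is symmetric and $x>0$, then
\begin{equation}
\label{Eq:Chaos}
\P\bigl(|Z^\top QZ-\tr Q|>2\|Q\|_\F\sqrt x+2\|Q\|_\op x\bigr)\leq2e^{-x}.
\end{equation}

\begin{lemma}
\label{Lemma:Apply}
Assume~\eqref{Eq:A}. Let $S_1,S_2,\ldots$ be a centred, stationary Gaussian sequence in $\R^p$ whose joint covariance matrices have eigenvalues in $[1,\kappa]$, and let $\Sigma:=\mathrm{Cov}(S_1)$. With probability at least $1-e^{-p}$, we have $\|\mathtt{Apply}(\alpha,x)-\Sigma^\alpha x\|\leq\epsilon_0\|x\|$ simultaneously for all $x\in\R^p$ and $\alpha\in\{1,-1/2,-1\}$.
\end{lemma}
\begin{proof}
Each entry of a batch covariance matrix $\hat\Sigma$ is a quadratic form in a standard Gaussian vector. Its matrix has Frobenius norm at most $\kappa/\sqrt B$ and operator norm at most $\kappa/B$. Apply~\eqref{Eq:Chaos} with $x=2p$ to all entries of all $i_0$ batches. Outside an event of probability $2i_0p^2e^{-2p}\leq e^{-p}$, we obtain
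\[
\max_i\|\hat\Sigma_i-\Sigma\|_\op\leq4p\kappa\sqrt{2p/B}\leq\epsilon_1:=\epsilon_0/(2i_0^2).
\]
This settles the case $\alpha=1$. It also shows that $\|I_p-\hat\Sigma_i/\kappa\|_\op\leq1$, so by induction $\|x_i-(I_p-\Sigma/\kappa)^ix\|\leq i\epsilon_1\|x\|$. The omitted terms of the binomial series contribute at most $\sum_{i\geq i_0}(1-1/\kappa)^i\|x\|\leq\kappa e^{-i_0/\kappa}\|x\|$. The total error is at most $(i_0^2\epsilon_1+\kappa e^{-i_0/\kappa})\|x\|\leq\epsilon_0\|x\|$.
\end{proof}

\begin{lemma}
\label{Lemma:Quad}
Let $W\in\R^{p\times K}$ satisfy $\|W^\top\Sigma W\|_\op\leq\Lambda$, where $K\geq2L$. Let $S\sim\N_p(h,\Sigma)$ and $Q:=\|W^\top S\|^2-\tr(W^\top\Sigma W)$. If $h=0$, then $\P(|Q|>6\Lambda\sqrt{KL})\leq2\gamma^{-2}$. If $\|W^\top h\|^2\geq40\Lambda\sqrt{KL}$, then $\P(Q<8\Lambda\sqrt{KL})\leq3\gamma^{-2}$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{Eq:Chaos} with $x=2L$. For the second, put $y:=W^\top h$, so that $Q=Q_0+2\langle y,W^\top(S-h)\rangle+\|y\|^2$, where $Q_0$ has the null distribution. With probability at least $1-\gamma^{-2}$, the middle term is at least
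\[
-4\|y\|\sqrt{\Lambda L}\geq-\|y\|^2/2-8\Lambda L\geq-\|y\|^2/2-6\Lambda\sqrt{KL}.
\]
Hence $Q\geq\|y\|^2/2-12\Lambda\sqrt{KL}$ with probability at least $1-3\gamma^{-2}$.
\end{proof}

\begin{lemma}
\label{Lemma:Filter}
Assume~\eqref{Eq:A} and let $n\geq1$. There is a probability vector $(a_0,\ldots,a_\ell)$, with $\ell\leq150Ln/p$ and with $\ell=0$ when $n\leq p/5$, that has the following property. Set $a_i:=0$ for other $i$, and let $A$ have entries $a_{t-i}$, for rows $i=1-\ell,\ldots,n$ and columns $t\in[n]$. Then $\|A\|_\op\leq1$ and $A=A_1+A_2$, where $A_1$ has rank at most $\lfloor p/4\rfloor$ and $\|A_2\|_\F^2\leq1/\kappa$.
\end{lemma}
\begin{proof}
For $n\leq p/5$, take $A_1=A=I_n$. Otherwise, let $T:=\lceil50n/p\rceil$ and $q:=\lceil2L\rceil$, and let $a$ be the $q$-fold convolution of the uniform distribution on $\{0,\ldots,T-1\}$. Then $\ell=q(T-1)\leq150Ln/p\leq n$.

The matrix $A$ consists of $n$ columns of the circulant matrix of size $n_+:=n+\ell$ generated by $a$. The eigenvalues of this circulant have modulus at most $1$. At frequency $j$, with $1\leq|j|\leq n_+/2$, the modulus is
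\[
\biggl|\frac{\sin(\pi jT/n_+)}{T\sin(\pi j/n_+)}\biggr|^q\leq\Bigl(\frac{n_+}{2T|j|}\Bigr)^q\leq\Bigl(\frac{j_0}{2|j|}\Bigr)^q,\qquad j_0:=\lceil p/25\rceil.
\]
Let $A_1$ come from the frequencies $|j|\leq j_0$ and $A_2$ from the rest. Both are real, $A_1$ has rank at most $2j_0+1\leq\lfloor p/4\rfloor$, and
\[
\|A_2\|_\F^2\leq2\cdot4^{-q}\sum_{j>j_0}\frac{j_0^2}{j^2}\leq2j_04^{-q}\leq p\gamma^{-2}\leq\frac1\kappa.\qedhere
\]
\end{proof}

Part~(a) of the next lemma is well known; see \citet{BakryLedoux1996} for a general version.

\begin{lemma}
\label{Lemma:Smooth}
Let $\varphi:\R^p\to[0,1]$ be measurable, and let $u(y):=\E\varphi(y+Z/2)$, where $Z\sim\N_p(0,I_p)$.

(a) Either $u$ is identically $0$ or $1$, or $\Phi^{-1}\circ u$ is smooth and $2$-Lipschitz.

(b) If $|a|\leq1/2$, then $\sum_{j=1}^p\{u(y+ae_j)-u(y)\}^2\leq2a^2$ for all $y$.
\end{lemma}
\begin{proof}
(a) The function $u$ is smooth, and takes values in $(0,1)$ unless it is identically $0$ or $1$. The Neyman--Pearson lemma gives $u(y')\leq\Phi\{\Phi^{-1}(u(y))+2\|y'-y\|\}$.

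(b) We have $u(y+ae_j)-u(y)=\E[\{\varphi(y+Z/2)-1/2\}(e^{2aZ^j-2a^2}-1)]$. The second factors are orthogonal for different $j$, and have variance $e^{4a^2}-1\leq8a^2$. The first factor is bounded by $1/2$, so the claim follows from Bessel's inequality.
\end{proof}

\begin{lemma}
\label{Lemma:Chi}
If $U\sim\chi_d^2$, where $d\geq5$, and $a\geq0$, then the law of $U+a$ has divergence at most $a^2/\{4(d-4)\}$ from the law of $U$.
\end{lemma}
\begin{proof}
The divergence equals $a/2-(d/2-1)\E\log(1+a/U)$. The result follows from $\log(1+x)\geq x-x^2/2$, together with $\E U^{-1}=1/(d-2)$ and $\E U^{-2}=1/\{(d-2)(d-4)\}$.
\end{proof}

\end{document}
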